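\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\Prob}[1]{\mathbf{Pr}\left\{ #1 \right\}}
\newcommand{\E}{\mathbf{E}\,}

\begin{document}
\title{An Analytical Test and Order--Optimal Scheduling for the
Probabilistic Deadlines of Independent Periodic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ periodic tasks on one preemptive processor with fluid
sharing. Deadlines equal periods, computation times are independent with
arbitrary known finite distributions, and each task has its own bound on the
probability of deadline miss. Our reference is the least speed at which some
scheduler, even a clairvoyant one, meets all the bounds, among the speeds at
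which every job fits in its period and the mean utilisation is at most one.
We give a short list of closed form inequalities that determines this speed up
to an absolute constant. We then construct a non--clairvoyant scheduler with
speedup factor $O(\log\log(\kappa+16))$, where $\kappa\le n$ is at most the
number of distinct probability bounds. The factor is thus constant for any
bounded number of them. We prove that no non--clairvoyant scheduler achieves a
smaller order. In contrast, reservations without reclaiming, EDF and fixed
priorities need a factor $\Omega(n)$ with just two probability bounds. The
constants in our upper bounds are large.
\end{abstract}

\section{Introduction}
A probabilistic deadline~\cite{AB99} allows a real--time task to be late with
a prescribed probability. When several tasks share a processor, the designer
has to decide how fast the processor must be and how to schedule it. For hard
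deadlines equal to the periods, Liu and Layland~\cite{LL73} answered both
questions: the speed required is the utilisation, and Earliest Deadline First
(EDF) needs no more.

Palopoli, Fontanelli, Abeni and Villalba Fr\'{i}as~\cite{PFAV} take this
result as a model for soft real--time design. They argue that priorities are
poorly suited to tasks with individual requirements, give each task a resource
reservation, and derive a closed form sufficient condition on its budget. They
name necessity as a further goal.

Even an exact analysis of one reservation, however, is necessary only after
one has decided to use reservations. It does not tell us whether another
scheduler could do with a much slower processor. In this paper we look for a
condition that is necessary for \emph{every} scheduler, and for a scheduler
that comes as close to it as possible.

We treat periodic tasks with deadlines equal to periods and independent
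computation times, on a preemptive processor with fluid sharing. The reference
processor must be fast enough for each job to fit in its period and for the
mean utilisation to be at most one. Under these assumptions we obtain three
results.
\begin{enumerate}
\item An explicit \emph{probabilistic utilisation} $\Gamma$ equals the least
feasible speed up to an absolute constant. The constant does not depend on the
number of tasks, the periods, the distributions or the probabilities.
\item A scheduler that learns a computation time only when the job ends meets
all the requirements at speed $O(\Gamma\log\log(\kappa+16))$, where $\kappa$
is at most the number of distinct requested probabilities. It aborts no job,
and the requested probabilities are not relaxed.
\item The double logarithm is unavoidable for such schedulers. Reservations
without reclaiming, EDF and fixed priorities can instead lose a factor
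proportional to the number of tasks.
\end{enumerate}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prob} fixes
the model. Section~\ref{sec:test} states the test and the theorems, and proves
necessity. Section~\ref{sec:model} develops the probabilistic tools,
Section~\ref{sec:sched} constructs the scheduler, and Section~\ref{sec:lower}
proves the lower bounds. Section~\ref{sec:concl} lists what remains open.

\section{Related Work}
\label{sec:rel}
Most probabilistic analyses take the scheduler as given. This is the case for
reservations~\cite{AB98,AB99,PFAV}, for statistical rate monotonic
scheduling~\cite{SRMS}, and for the numeric and analytic studies of priority
scheduling~\cite{Diaz,vdB,CTA,Zagalo}. Maxim et al.~\cite{Maxim} optimise the
priority order, so their comparison is with other fixed priority schedulers.

The closest work on feasibility over all policies comes from networking. Hou,
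Borkar and Kumar~\cite{HBK} characterise it exactly for a common period and
geometric service times. Hou and Kumar~\cite{HK} allow different periods when
the reward of a job is a concave function of its service, which does not cover
general computation time distributions. Du and de Veciana~\cite{DV} bound the
feasible region of non--clairvoyant policies on several cores, and report
savings over static reservations. Their main results assume a common period
and distributions that are new better than used in expectation, and late jobs
are dropped. Their efficiency ratio multiplies the probability of
\emph{success}, so it does not preserve a small probability of failure. We
know of no earlier result that determines the feasible speed, or the optimal
speedup, up to constants for general periods, distributions and probabilities.

The comparison through speed is due to Kalyanasundaram and Pruhs~\cite{KP}.
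Adaptive lower bounds on speed are known for overloaded systems~\cite{Chrobak}
and for mixed criticality~\cite{Baruah,ATZ}. These models have no
distributions, and their correctness criteria differ from ours.

We borrow several ideas. The logarithmic moment generating function in our
test is an effective bandwidth~\cite{Kelly}. Kleinberg, Rabani and
Tardos~\cite{KRT} showed that effective bandwidths also give approximately
necessary conditions for a static link with one overflow probability. The
stopping argument in Section~\ref{sec:nec} is that of
Hoffmann--J{\o}rgensen~\cite{HJ}. Budgets indexed by an assurance level go
back to Vestal~\cite{Vestal}, and our caps on executed work are a form of
traffic regulation~\cite{Cruz}.

\section{Problem Description}
\label{sec:prob}
\subsection{Task Model}
There are $n$ tasks $\tau_1,\dots,\tau_n$. Starting from an arbitrary fixed
offset, $\tau_i$ releases a job every $T_i$ time units. The deadline of a job
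is the next release. The computation times of all jobs of all tasks are
independent. Those of $\tau_i$ are distributed as a variable $c_i\ge0$ with
finite support, mean $\mu_i>0$ and maximum $C_i$. Each task specifies a
probability $p_i\in(0,1)$.

A scheduler \emph{meets the requirements on average} if, for every $i$,
\[
\limsup_{m\to\infty}\frac1m\sum_{k=1}^m
\Prob{\text{job $k$ of $\tau_i$ misses its deadline}}\le p_i .
\]
Such a scheduler may be randomised and may abort jobs, an aborted job counting
as a miss. A scheduler \emph{guarantees} the requirements if each job of
$\tau_i$ misses its deadline with probability at most $p_i$, no job is
aborted, and the jobs of a task are executed in release order. A late job then
delays its successors, as in~\cite{PFAV}. We prove upper bounds for the
stronger notion and lower bounds for the weaker one.

\subsection{The schedulers}
On a processor of speed $s$, a scheduler assigns to the pending jobs
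execution rates whose sum is at most $s$. Preemption is free. This is the
fluid model obtained when reservation periods are negligible.

A \emph{clairvoyant} scheduler knows all computation times in advance. A
\emph{non--clairvoyant} scheduler knows the task parameters and distributions,
and observes only releases and completions.

\subsection{Problem Statement}
Put
\[
s_0=\max\Big\{\max_i \frac{C_i}{T_i},\ \sum_i\frac{\mu_i}{T_i}\Big\}.
\]
Let $s^*$ be the infimum of the speeds $s\ge s_0$ at which some scheduler,
possibly clairvoyant, meets the requirements on average.
\begin{problem}
Find an analytical estimate of $s^*$, and determine which multiple of $s^*$ a
non--clairvoyant scheduler needs in the worst case.
\end{problem}

\section{An Analytical Test}
\label{sec:test}
\subsection{The test and the main results}
A \emph{level} is a number $\theta\in\{1,2,4,\dots\}$. The level $\theta_i$ of
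$\tau_i$ is the least one with $e^{-4\theta_i}\le p_i$. Let
$\theta_{\max}=\max_i\theta_i$, and let $\kappa$ be the number of distinct
$\theta_i$. Define
\[
q_i(\theta)=\frac{\mu_i e^{-\theta}}{p_i},\qquad
c_i^{(\theta)}=\min\{c_i,q_i(\theta)\}.
\]
The budget $q_i(\theta)$ decreases with $\theta$, and Markov's inequality gives
\begin{equation}
\Prob{c_i>q_i(\theta)}\le p_i e^{\theta}. \label{eq:markov}
\end{equation}
We shall deliver the first $q_i(\theta)$ units of a job with a failure
probability exponentially small in $\theta$. Later units are needed less
often, and can be protected less well.

\begin{definition}
The \emph{probabilistic utilisation} $\Gamma$ is the least $\gamma\ge s_0$
such that
\begin{equation}
\sum_{i:\,T_i\le t}\frac{t}{T_i}\,
\ln \E\exp\Big(\frac{\theta\,c_i^{(\theta)}}{\gamma t}\Big)\le\theta
\label{eq:test}
\end{equation}
for all levels $\theta\le\theta_{\max}$ and all $t\in\{T_1,\dots,T_n\}$.
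\end{definition}

\begin{theorem}
\label{th:test}
Every task set of Section~\ref{sec:prob} satisfies
\[
\Gamma/21\le s^*\le 818\,\Gamma .
\]
At speed $818\,\Gamma$, a clairvoyant scheduler guarantees the requirements.
\end{theorem}

\begin{theorem}
\label{th:upper}
There is an absolute constant $C$ such that, for every task set of
Section~\ref{sec:prob}, a deterministic non--clairvoyant scheduler guarantees
the requirements at speed $C\,\Gamma\log_2\log_2(\kappa+16)$.
\end{theorem}

\begin{theorem}
\label{th:lower}
For every integer $s\ge1$ there is a set of at most $2^{2^{8s}}$ tasks with
$s^*\le19$ for which no non--clairvoyant scheduler of speed $s$ meets the
requirements on average.
\end{theorem}

The optimal speedup factor relative to $s^*$ is therefore $\Theta(\log\log n)$
for sets of at most $n$ tasks. It is $\Theta(\log\log\kappa)$ for sets with at
most $\kappa$ levels and any number of tasks.

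\begin{remark}
The test consists of at most $n(1+\log_2\theta_{\max})$ inequalities, each
monotone in $\gamma$. It needs no convolution and no hyperperiod. For
deterministic computation times, $\Gamma$ is exactly the utilisation
$\sum_iC_i/T_i$ of Liu and Layland.
\end{remark}
\begin{remark}
\label{rem:mono}
By Jensen's inequality, $t\ln\E e^{X/t}$ is non--increasing in $t>0$. Hence
the test implies~\eqref{eq:test} for every $t>0$.
\end{remark}

\subsection{Proof of necessity in Theorem~\ref{th:test}}
\label{sec:nec}
Suppose that the requirements are met on average at a speed $s\ge s_0$. Choose
the unit of work so that $s=1$, and fix $\theta$ and $t$.

Cut the time after the last offset into windows of length $3t$. A window
contains more than $3t/T_i-2\ge t/T_i$ whole periods of each task with
$T_i\le t$. Select the jobs of the first $\lceil t/T_i\rceil$ of these
periods, and let $Z$ be the sum of $c^{(\theta)}$ over all selected jobs. The
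distribution of $Z$ is the same in every window.

The selected jobs that meet their deadlines are executed within the window, so
they contribute at most $3t$. Each miss of $\tau_i$ contributes at most
$q_i(\theta)$. Averaging over the windows,
\[
\E(Z-3t)^+\le\sum_i\frac{3t}{T_i}\,p_i\,q_i(\theta)
=3te^{-\theta}\sum_i\frac{\mu_i}{T_i}\le3te^{-\theta}.
\]
Thus $\Prob{Z>6t}\le e^{-\theta}$.

The terms of $Z$ are independent and lie in $[0,t]$. Read them in a fixed
order, and close a run as soon as its sum exceeds $6t$. Each run has sum at
most $7t$. Given the runs already closed, one more is closed with probability
at most $e^{-\theta}$. Therefore $\Prob{Z>7jt}\le e^{-j\theta}$, and
\[
\E e^{\theta Z/(14t)}\le\sum_{j\ge0}e^{-j\theta}e^{(j+1)\theta/2}
=\frac{e^{\theta/2}}{1-e^{-\theta/2}}\le e^{3\theta/2}.
\]
Jensen's inequality gives $\E e^{\theta Z/(21t)}\le e^\theta$. Taking
logarithms yields~\eqref{eq:test} with $\gamma=21$.

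\section{Stochastic Model}
\label{sec:model}
In this section and the next, the unit of work is chosen so that $\Gamma=1$.
In particular $C_i\le T_i$ and $\sum_i\mu_i/T_i\le1$. We fix $A=200$.

\subsection{Recovery from late jobs}
Our schedulers are built from \emph{components}, which run in parallel on
shares of the processor. A component serves jobs, or pieces of jobs, during
prescribed intervals between release and deadline. It may \emph{discard} an
item, which only means that it stops serving it. An item may also
\emph{disappear} at any time for an outside reason: for example, the job
finishes thanks to another component, or a controlling component discards it.

A \emph{failure event} of an item is an event $F$, determined by the
computation times, with the following property. Outside $F$, whatever
disappearances occur, the component completes the item in time unless the item
itself disappears.

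\begin{lemma}
\label{lem:rec}
Assume only that $s_0\le1$. Suppose that a component of speed $s$ gives each
job of each task $\tau_i$ a failure event $F$ with
\begin{equation}
\E\sqrt{\Prob{F\mid c}}\le4p_i, \label{eq:risk}
\end{equation}
where $c$ is the computation time of that job. Then the requirements can be
guaranteed at speed $s+18$. The scheduler is non--clairvoyant if the component
is.
\end{lemma}
\begin{IEEEproof}
The additional speed $18$ always serves the oldest job of a backlogged task of
shortest period. A job released while its task is backlogged disappears from
the component at once. Any other job disappears only by finishing.

Suppose that job $k$ of $\tau_i$ misses its deadline $d$. Let $m\ge0$ be
maximal such that jobs $k-m,\dots,k$ all miss. Job $k-m$ was released without
backlog, so its failure event occurs. Let $c$ be its computation time.

Let $[t_0,d)$ be the maximal interval ending at $d$ throughout which some task
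of period at most $T_i$ is backlogged. Put $v=\lceil(d-t_0)/T_i\rceil\ge m+1$.
These tasks release at least $18(d-t_0)\ge9vT_i$ units in $[t_0,d)$. So
$W_v\ge9vT_i$, where $W_v$ is the work they release in $[d-vT_i,d)$.

For fixed $v$, task $\tau_j$ contributes at most $2vT_i/T_j$ jobs to $W_v$,
each of size at most $T_i$. Since $e^x\le1+2x$ on $[0,1]$,
\[
\E\big[e^{W_v/T_i}\mid c\big]\le e^{1+4v}\le e^{5v}.
\]
The event $B_m$ that $W_v\ge9vT_i$ for some $v\ge m+1$ thus has conditional
probability at most $1.02\,e^{-4(m+1)}$. By the Cauchy--Schwarz inequality,
applied conditionally on $c$, and by~\eqref{eq:risk}, job $k$ misses with
probability at most
\[
\sum_{m\ge0}4p_i\cdot1.01\,e^{-2(m+1)}<p_i .
\]
\end{IEEEproof}

\subsection{Frames and overloads}
A \emph{dyadic interval} has the form $[k2^a,(k+1)2^a)$ with integers $k,a$.
Let $P_i$ be the power of two with $5P_i\le T_i<10P_i$. In the period of each
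job of $\tau_i$, fix four consecutive dyadic intervals of length $P_i$, called
its \emph{frames}. Put
\[
u_P=\frac1P\sum_{i:\,P_i=P}\mu_i,\qquad\text{so that}\quad\sum_Pu_P\le10 .
\]

Let $J$ be a dyadic interval. We call it \emph{$\theta$--overloaded} if the sum
of $c^{(\theta)}$ over the jobs with a frame inside $J$ is at least $A|J|$. If
$|J|=RP$, we call it \emph{$P$--congested} if the total computation time of
the jobs with a frame of length $P$ inside $J$ is at least
\begin{equation}
(2u_P+AR^{-1/2})\,|J|. \label{eq:cong}
\end{equation}
The sum of~\eqref{eq:cong} over all $P<|J|$ is at most $3A|J|$.

\begin{lemma}
\label{lem:over}
For $\theta\le\theta_{\max}$, the interval $J$ is $\theta$--overloaded with
probability at most $e^{-18\theta}$. It is $P$--congested with probability at
most $e^{-19\sqrt R}$. Both bounds also hold conditionally on the computation
time of any one job.
\end{lemma}
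\begin{IEEEproof}
Put $t=10|J|$. A task with a frame inside $J$ has $T_i\le t$, and at most
$|J|/P_i\le t/T_i$ of its jobs have such a frame. By~\eqref{eq:test}, the first
sum $Z$ satisfies $\E e^{\theta Z/t}\le e^\theta$. Conditioning on one job
costs a factor at most $e^\theta$. Markov's inequality gives
$e^{(2-20)\theta}$.

The second sum $X$ has terms at most $10P$ and mean at most $u_P|J|$. Hence
$\E e^{X/(10P)}\le\exp(2u_P|J|/(10P))$. Conditioning costs a factor at most
$e$, and Markov's inequality gives $e^{1-20\sqrt R}$.
\end{IEEEproof}

For an item of level $\theta$ with a frame $I$ of length $P$, call a dyadic
interval $J\supseteq I$ \emph{near} if $|J|\le\theta^2P$, and \emph{far}
otherwise. Summing the second bound over $R=2\theta^2,4\theta^2,\dots$ gives
\begin{equation}
\Prob{\text{some far $J\supseteq I$ is $P$--congested}}\le e^{-19\theta},
\label{eq:far}
\end{equation}
again also conditionally on one job. This estimate makes our bounds
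independent of the number of periods.

\subsection{Proof of sufficiency in Theorem~\ref{th:test}}
For a job of $\tau_i$ with computation time $c\le q_i(1)$, let $\theta(c)$ be
the largest level $\theta\le\theta_i$ with $c\le q_i(\theta)$.
By~\eqref{eq:markov},
\begin{equation}
\begin{aligned}
\Prob{c>q_i(1)}&\le e\,p_i,\\
\Prob{\theta(c)=\theta}&\le p_ie^{2\theta}\quad(\theta<\theta_i).
\end{aligned}
\label{eq:class}
\end{equation}

The clairvoyant component uses only first frames and gives each job the level
$\theta=\theta(c)$. It discards the job if $c>q_i(1)$, if a near interval is
$\theta$--overloaded, or if a far interval is $P_i$--congested. Given
$c\le q_i(1)$, this has probability at most
$(2\log_2\theta+1)e^{-18\theta}+e^{-19\theta}\le e^{-16\theta}$. For the event
$F$ that the job is discarded,
\[
\E\sqrt{\Prob{F\mid c}}\le e\,p_i+\sum_\theta p_ie^{-6\theta}+e^{-8\theta_i}
\le4p_i .
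\]

Consider the retained jobs whose first frame is inside a dyadic interval $J$.
Among those for which $J$ is near, let $\theta$ be the least level. They all
have $c=c^{(\theta)}$, and $J$ is not $\theta$--overloaded, so their total is
at most $A|J|$. Those for which $J$ is far total at most $3A|J|$,
by~\eqref{eq:cong}. Serving shorter frames first at speed $4A$ therefore
completes every retained job. Lemma~\ref{lem:rec} gives the speed $4A+18=818$,
and Theorem~\ref{th:test} is proved.

\section{A Non--Clairvoyant Scheduler}
\label{sec:sched}
We split a job of $\tau_i$ according to the service it has received. Its
\emph{head}, of level $\theta_i$, consists of the first $c^{(\theta_i)}$ units.
The head is followed by the \emph{$\theta$--slices}, of sizes
$c^{(\theta)}-c^{(2\theta)}$, for $\theta=\theta_i/2,\theta_i/4,\dots,1$. A
piece ends when its known budget has been delivered or the job finishes, so
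the split requires no knowledge of $c$.

Heads are served in the first two frames. They may be common, but they have
only $\kappa$ levels. Slices are served in the last two frames. They may have
many levels, but each of them is rarely nonzero. Whatever remains is left to
the recovery mechanism of Lemma~\ref{lem:rec}.

\subsection{Separating distant periods}
Let $K$ be the least power of two with $K\ge\max\{\kappa,16\}$, and put
\[
H=\log_2K,\qquad M=\lceil\log_2H\rceil .
\]
A level is \emph{high} if $e^\theta>K$, which implies $\theta\ge4$. The next
lemma lets groups with very different periods use the same capacity.

\begin{lemma}
\label{lem:sep}
Let $K'\in[2,K]$ and $\sigma_1<\sigma_2<\cdots$ be powers of two. Suppose that
heads of at most $K'$ distinct high levels are divided into groups, and that
the frame lengths in group $g$ lie in $[\sigma_g,\sigma_{g+1}/K']$. If each
group has a non--clairvoyant component of speed $s$, then all groups together
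have one of speed $s+5A$. The failure event of a head of level $\theta$ is
enlarged by an event of probability at most $e^{-16\theta}$.
\end{lemma}
\begin{IEEEproof}
Groups with smaller index have priority. A \emph{slot} of group $g$ is a
dyadic interval $J$ of length $\sigma_g$. Two rules limit the work executed
during $J$ for the groups below $g$.

\emph{Heads for which $J$ is far.} When the work on those of frame length $P$
reaches~\eqref{eq:cong}, we discard them, together with any that arrive in the
rest of $J$. This happens only if $J$ is $P$--congested. These heads use at
most $3A|J|$ in total.

\emph{Heads for which $J$ is near.} Divide $J$ into $K'$ equal parts. Keep a
threshold, initially the lowest level, and a counter of the work on these
heads. Reset the counter at the start of each part. When it reaches $A|J|/K'$,
discard the heads of this kind at the threshold level, including those that
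arrive in the rest of $J$. Then raise the threshold to the next level and
reset the counter.

The counter is started at most $2K'$ times, so these heads use at most
$2A|J|$. If level $\theta$ is discarded during a part $J'$, all the counted
work belongs to heads of level at least $\theta$ with a frame inside $J'$. Each
such head has size at most $c^{(\theta)}$, so $J'$ is $\theta$--overloaded.

Group $g$ is thus left at least $s|J|$ units in every slot. It uses them to
emulate its own component through the slot, advancing the clock of that
component as work is delivered and skipping its idle time. Its frames begin
and end at slot boundaries. Hence the emulation needs no future information
and keeps all work in the correct frames. Heads discarded by the two rules
disappear from the emulated component.

Each of the two frames of a head lies in at most $2\log_2\theta\le\theta$ near
slots of higher groups. The head is discarded by our rules only if a part of
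such a slot is $\theta$--overloaded or a far interval is congested. By
Lemma~\ref{lem:over} and~\eqref{eq:far}, this event has probability at most
$2\theta Ke^{-18\theta}+2e^{-19\theta}\le e^{-16\theta}$.
\end{IEEEproof}

\subsection{Scheduling the heads}
A \emph{band} consists of the heads of high level with frame length in
$[\sigma,K\sigma)$, where $\sigma$ is an integer power of $K$. It has at most
$H$ frame lengths. We use the first frames to clear, with high probability,
all heads whose level is much higher than that of a given head. Only $O(H)$
levels then compete with it in the second frames.

\begin{lemma}
\label{lem:band}
A band has a non--clairvoyant component of speed $14MA$ in which a head of
level $\theta$ has a failure event of probability at most $2e^{-16\theta}$.
\end{lemma}
\begin{IEEEproof}
\emph{First frames.} For each frame length $P$, keep a queue of the heads that
are in their first frame, in decreasing order of level. Let $hP$ be the work
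given to the queue in the current frame. A nonempty queue requests the rate
\[
\lambda\,(h+A/H),\qquad\lambda=\ln(H+1)\le M .
\]
Requests are granted in decreasing order of the level at the front of the
queue, up to a total rate $2\lambda A$.

For a slot of length $\sigma$ and a level $\vartheta$, consider the heads of
the band of level at least $\vartheta$ whose first frame contains the slot.
Let $V_\vartheta$ be the sum of their sizes, each divided by its frame length.
We claim that a head of level at least $\vartheta$ does not survive its first
frame if $V_\vartheta<A$ in every slot of that frame.

Indeed, a queue whose front has level at least $\vartheta$ has served only
such heads in its current frame. The values of $h$ of these queues thus sum to
at most $V_\vartheta$. Their requests total at most $2\lambda A$ and are all
granted. If our head survived, its queue would obey
$dh/dt=\lambda(h+A/H)/P$ throughout the frame. It would reach
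$h=(e^\lambda-1)A/H=A$, contradicting $h\le V_\vartheta<A$.

Next we show that
\begin{equation}
\Prob{V_{K\theta}\ge A}\le e^{-19\theta}. \label{eq:inst}
\end{equation}
We may assume $K\theta\le\theta_{\max}$, since otherwise $V_{K\theta}=0$. Put
$t=5K\sigma$ and $Y_i=c_i^{(K\theta)}/T_i$. The tasks of the band satisfy
$1\le t/T_i\le K$. The test at level $K\theta$ and Remark~\ref{rem:mono} give
\[
\sum_iK\ln\E e^{\theta Y_i}\le
\sum_i\frac t{T_i}\ln\E e^{K\theta Y_iT_i/t}\le K\theta .
\]
Each task contributes at most one head to $V_{K\theta}$, and that
contribution is at most $10Y_i$. Markov's inequality gives~\eqref{eq:inst}.

\emph{Second frames.} Let \emph{block} $m$ consist of the $H$ levels in
$[K^m,K^{m+1})$. At each time, let $m^*$ be the highest block of a pending
head in its second frame. Discard the heads in their second frame whose block
is at most $m^*-2$. At most two blocks are then active.

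Within a block, divide the frame lengths $P$ into $M$ classes according to
$\log_2P$ modulo $M$. For one block and one frame length, serve the heads in
decreasing order of level at speed $A$. A head of level $\theta$ fails here
only if its second frame is $\theta$--overloaded. Lemma~\ref{lem:sep}, with
$K'=2^M\ge H$, combines the frame lengths of one class at speed $6A$. At most
$2M$ of the resulting components have work at any time. The speed for both
frames is therefore at most $2MA+12MA$.

Finally, a head of level $\theta$ is discarded by the rule on blocks only if a
head of level at least $K\theta$ survives its first frame and their second
frames intersect. That first frame lies in the dyadic interval of length
$K\sigma$ containing our second frame, or in the preceding one. So
$V_{K\theta}\ge A$ in one of $2K$ fixed slots. The total failure probability
is at most
\[
2Ke^{-19\theta}+e^{-18\theta}+e^{-16\theta}\le2e^{-16\theta}.
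\]
\end{IEEEproof}

\begin{proposition}
\label{prop:heads}
All heads can be served by a non--clairvoyant component of speed $(29M+11)A$
in which a head of level $\theta$ has a failure event of probability at most
$e^{-14\theta}$.
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{lem:sep}, with $K'=K$, to the bands whose $\sigma$ is an even
power of $K$, and separately to the other bands. This uses speed
$2(14M+5)A$ and gives failure probability at most $3e^{-16\theta}$.

At most $M+1$ levels are not high. Give each its own share of speed $A$, which
serves its heads in their first frames, shorter frames first. Such a head
fails only if its first frame is $\theta$--overloaded.
\end{IEEEproof}

\subsection{Scheduling the slices}
Let $Pu_{P,\theta}$ be the sum of the mean $\theta$--slices of the tasks with
frame length $P$. Then $\sum_{P,\theta}u_{P,\theta}\le10$. Slices of a high
level concentrate sharply around these means.

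\begin{lemma}
\label{lem:slice}
Let $\theta$ be a level, $j\ge0$ an integer, $\vartheta=2^j\theta$ and
$R\ge1$. Let $S$ be the total of the $\vartheta$--slices of a fixed set of jobs
of frame length $P$, with at most $R$ jobs from each task. The event
\begin{equation}
S\ge RP\big(u_{P,\vartheta}+A(2^jR)^{-1/3}\big) \label{eq:slice}
\end{equation}
has probability at most $\exp(-18\theta(2^jR)^{1/3})$.
\end{lemma}
\begin{IEEEproof}
Only tasks with $\theta_i\ge2\vartheta$ have such slices, and we may assume
that there is one. For these tasks $p_i<e^{-2\theta_i}$, by the minimality of
$\theta_i$. Let $Y_i\in[0,1]$ be the slice divided by $10P$.
By~\eqref{eq:markov}, $\Prob{Y_i>0}\le p_ie^{2\vartheta}\le e^{-\vartheta}$.
Hence $\E e^{\vartheta Y_i}-1\le1$. Since $x\le2\ln(1+x)$ on $[0,1]$, the test
at $t=10P$ gives
\[
\sum_i\big(\E e^{\vartheta Y_i}-1\big)\le2\vartheta .
\]
For $0<\eta\le1$ and $x\ge0$ we have $e^{\eta x}-1\le\eta x+\eta^2(e^x-1)$.
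Therefore
\[
\ln\E e^{\eta\vartheta S/(10P)}\le
R\big(\eta\vartheta u_{P,\vartheta}/10+2\eta^2\vartheta\big).
\]
With $\eta=(2^jR)^{-1/3}$, Markov's inequality bounds the probability
of~\eqref{eq:slice} by $e^{-18R\eta^2\vartheta}$, as claimed.
\end{IEEEproof}

The slice component serves the slices of each job in their natural order. It
has three rules.
\begin{enumerate}
\item In third frames, the jobs of frame length $P$ share a reservation of
rate $\sum_\vartheta u_{P,\vartheta}$. Higher levels are served first.
\item In fourth frames, all jobs share the speed $200A$. Priority goes to the
slice with the least value of $P/\vartheta^{1/4}$, where $P$ is its frame
length and $\vartheta$ its level.
\item In each dyadic interval $J$ whose length $|J|=RP\ge P$ is a frame
length, rule~2 executes at most
\[
(u_{P,\vartheta}+2AR^{-1/3})\,|J|
\]
units on the $\vartheta$--slices of frame length $P$. A job that needs such
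work in $J$ after the cap is reached is discarded.
\end{enumerate}

\begin{proposition}
\label{prop:slices}
The slice component uses speed at most $200A+10$. For each job and level
$\theta$, the slices of the job of level at least $\theta$ have a common
failure event of probability at most $e^{-16\theta}$. This event is
independent of the computation time of the job.
\end{proposition}
\begin{IEEEproof}
Let $I$ be the fourth frame of the job and $P=|I|$. For $j\ge0$, a frame length
$P'$ and a dyadic interval $J$, apply Lemma~\ref{lem:slice} with $R=|J|/P'$ to
the \emph{other} jobs whose fourth frame has length $P'$ and lies in $J$. Let
$F$ be the union of the events~\eqref{eq:slice}, over all $j\ge0$, in these
cases:
\begin{enumerate}
\item[(a)] $P'=P$ and $J\supseteq I$;
\item[(b)] $P'\le P$ and $J=I$;
\item[(c)] $J\supset I$ and $P'=|J|=2^rP$, with $1\le r\le j/4$.
\end{enumerate}
At most $3(m+1)$ of these events have $2^jR=2^m$. Since $2^{m/3}\ge1+m/5$,
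\[
\Prob{F}\le\sum_{m\ge0}3(m+1)e^{-18\theta(1+m/5)}\le e^{-16\theta}.
\]

Suppose that $F$ does not occur. Our job has size at most $10P$. By~(a), no
cap in an interval containing $I$ is reached for frame length $P$ and a level
at least $\theta$. If one of the slices in question were still pending at the
end of $I$, rule~2 would therefore have executed $200AP$ units during $I$.
These would all belong to slices whose frame length $P'$ and level $2^j\theta$
satisfy $P'\le2^{j/4}P$, where $j$ may now be negative.

We bound this work in three parts. Put $\rho=2^{-1/3}$, so that
$\rho/(1-\rho)^2<19$ and $1/(1-\rho)^2<24$.

\emph{Longer frames.} Here $P'=2^rP$ with $r\ge1$, and $j\ge4r$. If such slices
are left after their third frame, the whole reservation of that frame was
spent on levels at least $2^{4r}\theta$. By~(c), what is left is at most
$AP'\sum_{j\ge4r}\rho^j=AP\rho^r/(1-\rho)$. The sum over $r$ is below $19AP$.

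\emph{Frames $P'=2^{-r}P$ with $r\ge0$, and $j\ge0$.} By~(b), the work on other
jobs exceeds the mean terms by at most $AP\sum_{j,r\ge0}\rho^{j+r}<24AP$.

\emph{Frames $P'=2^{-r}P$, and $-4r\le j<0$.} By rule~3 applied to $I$, the
work exceeds the mean terms by at most $2AP\sum_{r\ge1}4r\rho^r<152AP$.

The mean terms total at most $10P$, and our own job adds at most $10P$. The
work is thus less than $(195A+20)P<200AP$, a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:upper}}
Run the components of Propositions~\ref{prop:heads} and~\ref{prop:slices}. A
job whose head has not been delivered by the end of its second frame
disappears from the slice component.

A failure event $F$ for a job of $\tau_i$ is the union of three events: the
failure event of its head, the event $c>q_i(1)$, and, when
$\theta(c)<\theta_i$, the failure event of its slices of level at least
$\theta(c)$. The square root is subadditive and concave, so~\eqref{eq:class}
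gives
\[
\E\sqrt{\Prob{F\mid c}}\le e^{-7\theta_i}+e\,p_i
+\sum_\theta p_ie^{2\theta}e^{-8\theta}\le4p_i .
\]
By Lemma~\ref{lem:rec}, the requirements are guaranteed at speed at most
$(29M+212)A$. Since $M=\lceil\log_2\log_2K\rceil$ and $K<2(\kappa+16)$, the
theorem follows.

\section{Lower Bounds}
\label{sec:lower}
\subsection{Reservations and priorities}
By a reservation \emph{without reclaiming} we mean a bandwidth $B_i$, with
$\sum_iB_i\le s$, that gives $\tau_i$ at most $B_iT_i$ units in each period.
This is the supply on which the analysis in~\cite{PFAV} rests.

\begin{proposition}
\label{prop:conv}
For every $n\ge2$ there is a set of $n$ tasks, with two distinct values of
$p_i$, whose requirements a non--clairvoyant scheduler guarantees at speed
$19$. Reservations without reclaiming, EDF and every fixed priority order need
speed at least $(n-1)/2$ to meet them on average.
\end{proposition}
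\begin{IEEEproof}
All offsets are zero. Put $\eta=1/(4n^3)$. There are $n-1$ short tasks, with
period $1$ and $p_i=\eta/(8n)$. Their computation time is $1/2$ with
probability $\eta$ and zero otherwise. One long task has period $n$,
computation time $n/2$ and $p_i=\eta^{n^2}$. Note that $s_0\le1$.

Give rate $1/2$ to the long task, and let the short tasks share another $1/2$.
A nonzero short job fails only if another is released with it. For that job
the left side of~\eqref{eq:risk} is at most $\eta\sqrt{n\eta}=4p_i$.
Lemma~\ref{lem:rec} gives speed $19$.

Now let $s<(n-1)/2$. With reservations, some short task has $B_i<1/2$ and
misses every nonzero job. If a short task has lower fixed priority than the
long one, it gets no service in the first time unit of each long period. Its
average miss probability is then at least $\eta/n$.

In the remaining cases, consider a long period in which all short jobs are
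nonzero. This has probability $\eta^{n(n-1)}>\eta^{n^2}$. Under EDF, or with
the long task at lowest priority, the long job gets no service before the last
time unit. It receives at most $s<n/2$ units and misses its deadline.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:lower}}
The construction presents the scheduler with a dilemma. If it serves a long
job slowly, the job may turn out to be larger and miss its deadline. If it
serves the job quickly, a much rarer event may follow, after which a
clairvoyant scheduler could have afforded to ignore that job. The wasted work
accumulates over many time scales.

Put $b=4s$ and $D=s2^{b+1}+1$, and let
\[
y_v=2^{v-b-1}\quad(1\le v\le b),\qquad f_m=m\,2^{-b-1}.
\]
Then $f_m\le s$ for $m<D$, and $f_D>s$.

\paragraph{The task set}
For $0<\ell\le1$ we define a \emph{gadget} $G_m(\ell)$, which consists of
tasks and an ordered list of \emph{ranks}. Each positive computation time has
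a rank, and each task has an \emph{expiry} rank $e_i$.

The gadget $G_0(\ell)$ has no tasks and one rank. The gadget $G_m(\ell)$
contains $2b$ disjoint sub--gadgets, whose lists are concatenated in this
order: $G_{m-1}(\ell(1-y_v))$ for $v=1,\dots,b$, and then $b$ copies of
$G_{m-1}(\ell)$. It also has a \emph{main task} of period $b^m$. The positive
computation times of this task are $\ell y_vb^m$ for $v=1,\dots,b$. The $v$th
has the first rank of sub--gadget $v$. The expiry of the main task is the last
rank of sub--gadget $b$.

For each rank $\Phi$ of $G_m(\ell)$, let $w_i(\Phi)$ be the largest computation
time of $\tau_i$ of rank at most $\Phi$, or zero if there is none. Then
\begin{equation}
\sum_{i:\,e_i\ge\Phi}\frac{w_i(\Phi)}{T_i}\le\ell . \label{eq:gadget}
\end{equation}
Indeed, only the main task and the sub--gadget $v$ containing $\Phi$
contribute. By induction they give at most $\ell y_v+\ell(1-y_v)$ if $v\le b$,
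and at most $0+\ell$ otherwise.

Our task set is $G_D(1)$, with zero offsets and with the ranks numbered
$1,2,\dots$ It has $n<(2b)^D\le2^{2^{8s}}$ tasks and hyperperiod $b^D$. The
number $N=nb^{D+1}$ bounds the number of pairs formed by a job in a
hyperperiod and one of its positive computation times. Put $B=2N$. A
computation time of rank $j$ has probability $\eta_j=2^{-B^{2j}}$. The
remaining probability, which is at least $1/2$, goes to zero. Set
\[
p_i=\eta_{e_i}^{\,B},\qquad\text{so that}\quad\eta_{e_i+1}=p_i^{\,B}.
\]

\paragraph{A clairvoyant schedule}
We have $s_0\le1$, since $C_i\le T_i$ and $nb\eta_1\le1$. In each hyperperiod,
let $\Phi$ be the largest rank that occurs. Serve every job with expiry at
least $\Phi$ at the constant rate $c/T_i$. By~\eqref{eq:gadget}, speed $1$
suffices. A job of $\tau_i$ fails only if $\Phi>e_i$, which has probability at
most $Np_i^B\le p_i^2$. By Jensen's inequality~\eqref{eq:risk} holds, and
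Lemma~\ref{lem:rec} gives $s^*\le19$.

\paragraph{The adversary}
An adversary assigns computation times within one hyperperiod while a
deterministic non--clairvoyant scheduler runs. It may increase the computation
time of an unfinished job, because this changes nothing that the scheduler has
observed. Jobs that it does not mention get zero.

\begin{lemma}
\label{lem:adv}
Let $G_m(\ell)$ be a gadget of the construction and let
$I=[kb^m,(k+1)b^m)$. Suppose that no rank assigned so far exceeds the first
rank of the gadget. By assigning the jobs that the gadget releases in $I$, the
adversary can force one of two outcomes:
\begin{enumerate}
\item[(i)] a job misses its deadline while all assigned ranks are at most its
expiry;
\item[(ii)] the scheduler executes at least $\ell f_m|I|$ units on these jobs
during $I$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $m=0$, outcome~(ii) is trivial. For $m\ge1$, divide $I$ into $b$ equal
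parts. At the start of part $v$, if the main job has not finished, set its
computation time to $\ell y_vb^m$ and play sub--gadget $v$ in that part. If it
has finished, play sub--gadget $b+v$. The ranks are used in increasing order,
so the induction hypothesis applies. Stop if outcome~(i) occurs in a
sub--gadget.

If the main job has not finished by the end of $I$, only the first $b$
sub--gadgets have been played, and (i) holds. Otherwise it finishes in some
part $v$. The work executed is then at least
\[
\ell\,|I|\Big(y_v+f_{m-1}-\frac{f_{m-1}}b\sum_{v'\le v}y_{v'}\Big).
\]
Since $\sum_{v'\le v}y_{v'}\le2y_v$ and $f_{m-1}\le b/4$, the bracket is at
least $f_{m-1}+y_v/2\ge f_m$.
\end{IEEEproof}

\paragraph{Conclusion}
Take any non--clairvoyant scheduler of speed $s$ and any hyperperiod.
Condition on the random choices of the scheduler and on all earlier
computation times. For $G_D(1)$, outcome~(ii) is impossible because $f_D>s$.
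The adversary therefore obtains~(i) for a job of some task $\tau_i$, and gives
zero to all later jobs of the hyperperiod.

The resulting assignment has probability at least $\eta_{e_i}^N=\sqrt{p_i}$.
Charge $1/p_j$ for each miss of $\tau_j$. The expected charge in the
hyperperiod is at least $1/\sqrt{p_i}\ge2^N$. This bound does not depend on
$i$, so it also holds without the conditioning. A scheduler that met the
requirements on average would have a long--run expected charge of at most $N$
per hyperperiod. This contradiction proves Theorem~\ref{th:lower}.

\subsection{Discussion}
Proposition~\ref{prop:conv} shows that no refinement of the per--task analysis
of~\cite{PFAV} can make it approximately necessary for the whole task set. The
loss lies in setting aside capacity separately for each task's rare demands.
Theorem~\ref{th:upper} removes almost all of this loss by sharing that
capacity. In exchange it needs independence between tasks, which a reservation
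does not.

The lower bound of Theorem~\ref{th:lower} needs extremely small probabilities,
and this is inevitable. Since $\kappa\le1+\log_2\theta_{\max}$, the factor in
Theorem~\ref{th:upper} is $O(\log\log\log\log(1/p_{\min}))$ as
$p_{\min}=\min_ip_i$ tends to zero. For realistic parameters, the absolute
constants dominate. Ours are far too large for direct use in dimensioning a
system, and we report no experiments.

\section{Conclusions and Future Work}
\label{sec:concl}
For independent periodic tasks with deadlines equal to periods, the
inequalities~\eqref{eq:test} determine the least feasible speed $s^*\ge s_0$
up to an absolute constant. Not knowing the computation times costs a further
factor of order $\log\log\kappa$ in the worst case, and no more. Reservations
without reclaiming, EDF and fixed priorities can cost a factor of order $n$.

\noindent{\bf Future work} The most useful next step is to reduce the
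constants, with a scheduler that needs few preemptions. It also remains to
treat deadlines different from periods, reference processors on which a job
can be longer than its period, and correlated computation times.

\begin{thebibliography}{99}
\bibitem{AB99} L.~Abeni and G.~Buttazzo, ``QoS guarantee using probabilistic
deadlines,'' in \emph{Proc. ECRTS}, 1999.
\bibitem{LL73} C.~L. Liu and J.~W. Layland, ``Scheduling algorithms for
multiprogramming in a hard-real-time environment,'' \emph{J. ACM}, vol.~20,
1973.
\bibitem{PFAV} L.~Palopoli, D.~Fontanelli, L.~Abeni, and B.~Villalba
Fr\'{i}as, ``An analytical solution for probabilistic guarantees of
reservation based soft real-time systems,'' arXiv:1604.08004, 2016.
\bibitem{AB98} L.~Abeni and G.~Buttazzo, ``Integrating multimedia applications
in hard real-time systems,'' in \emph{Proc. RTSS}, 1998.
\bibitem{SRMS} A.~Atlas and A.~Bestavros, ``Statistical rate monotonic
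scheduling,'' in \emph{Proc. RTSS}, 1998.
\bibitem{Diaz} J.~L. D\'{i}az et al., ``Stochastic analysis of periodic
real-time systems,'' in \emph{Proc. RTSS}, 2002.
\bibitem{vdB} G.~von der Br\"uggen, N.~Piatkowski, K.-H. Chen, J.-J. Chen, and
K.~Morik, ``Efficiently approximating the probability of deadline misses in
real-time systems,'' in \emph{Proc. ECRTS}, 2018.
\bibitem{CTA} F.~Markovi\'c, P.~Roux, S.~Bozhko, A.~V. Papadopoulos, and B.~B.
Brandenburg, ``CTA: A correlation-tolerant analysis of the deadline-failure
probability of dependent tasks,'' in \emph{Proc. RTSS}, 2023.
\bibitem{Zagalo} K.~Zagalo, Y.~Abdedda\"{i}m, A.~Bar-Hen, and
L.~Cucu-Grosjean, ``Response time stochastic analysis for fixed-priority
stable real-time systems,'' arXiv:2609.21760.
\bibitem{Maxim} D.~Maxim, O.~Buffet, L.~Santinelli, L.~Cucu-Grosjean, and
R.~I. Davis, ``Optimal priority assignment algorithms for probabilistic
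real-time systems,'' in \emph{Proc. RTNS}, 2011.
\bibitem{HBK} I-H. Hou, V.~Borkar, and P.~R. Kumar, ``A theory of QoS for
wireless,'' in \emph{Proc. INFOCOM}, 2009.
\bibitem{HK} I-H. Hou and P.~R. Kumar, ``Scheduling periodic real-time tasks
with heterogeneous reward requirements,'' arXiv:1007.0683, 2010.
\bibitem{DV} Y.~Du and G.~de Veciana, ``Scheduling for cloud-based computing
systems to support soft real-time applications,'' arXiv:1601.06333, 2016.
\bibitem{KP} B.~Kalyanasundaram and K.~Pruhs, ``Speed is as powerful as
clairvoyance,'' \emph{J. ACM}, vol.~47, 2000.
\bibitem{Chrobak} M.~Chrobak et al., ``Preemptive scheduling in overloaded
systems,'' \emph{J. Comput. Syst. Sci.}, vol.~67, 2003.
\bibitem{Baruah} S.~Baruah et al., ``Scheduling real-time mixed-criticality
jobs,'' \emph{IEEE Trans. Computers}, vol.~61, 2012.
\bibitem{ATZ} K.~Agrawal, T.~D. Thai, and J.~Zhao, ``Semi-clairvoyant
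scheduling for jobs with multiple criticalities,'' in \emph{Proc. ECRTS}, 2026.
\bibitem{Kelly} F.~P. Kelly, ``Effective bandwidths at multi-class queues,''
\emph{Queueing Systems}, vol.~9, 1991.
\bibitem{KRT} J.~Kleinberg, Y.~Rabani, and \'E.~Tardos, ``Allocating bandwidth
for bursty connections,'' \emph{SIAM J. Comput.}, vol.~30, 2000.
\bibitem{HJ} J.~Hoffmann-J{\o}rgensen, ``Sums of independent Banach space
valued random variables,'' \emph{Studia Math.}, vol.~52, 1974.
\bibitem{Vestal} S.~Vestal, ``Preemptive scheduling of multi-criticality
systems with varying degrees of execution time assurance,'' in \emph{Proc.
RTSS}, 2007.
\bibitem{Cruz} R.~L. Cruz, ``A calculus for network delay, part I: Network
elements in isolation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.
\end{thebibliography}
\end{document}
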